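# On the shape of the optimal solution set in linear programming with an interval matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal solution set of an interval linear program with a fixed matrix is a finite union of convex polyhedra. We study what replaces this description when the matrix is uncertain too, assuming independent coefficients and rational interval bounds. We prove that the optimal set has a dense subset formed by finitely many rationally parametrized pieces. In particular, if some scenario has an optimal solution, then so does a rational scenario. Our main theorem characterizes, up to closure, all images of optimal sets under linear-fractional maps with rational coefficients. They are the finite unions of certain determinantal sets, each intersected with an arbitrary open semialgebraic set defined over the rationals. In spaces of dimension at most three, the determinantal sets can be taken to be affine subspaces and doubly ruled quadrics. Thus an open ball is such an image, whereas a sphere, a circular cone and an arc of a parabola are not.

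**Keywords** Interval linear programming · Optimal solution set · Polyhedrality · Semialgebraic sets · Matrix completion

## 1 Introduction

The coefficients of a linear programming model are often known only to lie between given bounds. Interval linear programming lets each coefficient vary independently within its bounds and studies the resulting family of programs as a whole (see [10] for a survey). One of its central objects is the optimal solution set, which collects the optimal solutions of all programs in the family.

The shape of the corresponding feasible set has been known since the work of Oettli and Prager [13]: it is a convex polyhedron in each orthant. For the optimal set, descriptions are available in special cases. It is a convex polyhedron under unique basis stability [10]. Garajová and Hladík [7] proved that it is a finite union of convex polyhedra when the matrix is fixed, and that it is closed when the dual optimal set is bounded. They named polyhedrality and closedness as directions for further research. Rada, Hladík and Garajová [14] gave an exact membership test for general programs. The linear systems in that test depend on the tested point, and they do not reveal the shape of the set.

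The difficulty is that every entry of the matrix occurs twice in the optimality conditions, once in the primal and once in the dual constraints. Alefeld, Kreinovich and Mayer [1] showed that general dependencies between coefficients produce arbitrary algebraic shapes as projections of solution sets. One might therefore expect optimal sets to have no structure beyond being semialgebraic.

We show that the inequalities describing these sets can indeed be arbitrary, but that the equations are strongly restricted. Our results concern *projective images* of optimal sets, that is, images under linear-fractional maps with a positive denominator. These include the optimal set itself and its coordinate projections. Interval bounds, maps and semialgebraic sets are all assumed to be defined over the rationals. We make no assumption of basis stability, regularity or boundedness. We prove the following.

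- The scenarios together with their optimal solutions decompose, up to closure, into finitely many rationally parametrized pieces (Theorem 1). Hence rational scenarios are dense among those having an optimum.
- At a dense set of points, every projective image is a manifold whose tangent space is spanned by segments contained in the image (Theorem 2).
- Every open semialgebraic set is a projective image (Corollary 2).
- The closures of projective images are exactly the closures of finite unions of sets $V\cap U$, where $U$ is open semialgebraic and $V$ is a *Cramer set*, defined in Sect. 3.2 (Theorem 4). In spaces of dimension at most three, affine subspaces and doubly ruled quadrics suffice (Theorem 5).

The characterization does not determine which limit points belong to the image. Its converse direction uses linear-fractional maps, and we do not claim it for coordinate projections alone.

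Several ingredients come from other fields. The independence criterion in Lemma 1 is Bernstein's theorem on Hadamard products of linear spaces [3], which extends work of Lovász and Yemini [11]. We include a short proof, because we need an intermediate statement. Recovering a matrix entry from a minor with no other unknown entry is an idea used in factor analysis [2] and in matrix completion [15]. The simulation of arithmetic in Sect. 4.1 follows the tradition of Mnëv's universality theorem [12].

Section 2 fixes the notation. Section 3 derives the properties shared by all optimal sets. Section 4 constructs programs with prescribed images and proves the characterization. Section 5 lists the questions that remain.

## 2 Interval linear programming

An *interval matrix* is a set $\mathbf A=\{A:\underline A\le A\le\overline A\}$, and interval vectors are defined in the same way. All bounds are rational. We write $\mathbf 1$ for the vector of ones, $\circ$ for the entrywise product and $\operatorname{cl}$ for closure.

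An *interval linear program* (ILP) is a family

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\quad x_j\ge0\ \ (j\in N),\tag{1}$$

with $A\in\mathbf A$, $b\in\mathbf b$, $c\in\mathbf c$ and a given set $N\subseteq\{1,\dots,n\}$. A choice of $(A,b,c)$ is a *scenario*. The program is in *standard form* if all variables are non-negative. Inequality constraints are covered by (1), since adding slack variables duplicates no interval coefficient [8].

Let $\mathcal K$ be the set of all $(A,b,c,x,y)$ such that $x$ is a primal and $y$ a dual optimal solution of the scenario $(A,b,c)$. The *optimal solution set* $\mathcal S$ is the projection of $\mathcal K$ onto $x$.

For $z=(z_0,\dots,z_d)$ with $z_0\ne0$, put $[z]=(z_1/z_0,\dots,z_d/z_0)$. A *projective image* of $\mathcal S$ is a set

$$\{[\Pi(1,x)]:x\in\mathcal S\}\subseteq\mathbb R^d,$$

where $\Pi$ is a rational matrix such that the zeroth coordinate of $\Pi(1,x)$ is positive on $\mathcal S$. Applying a further map of this kind again gives a projective image.

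Throughout, a *semialgebraic set* is a finite Boolean combination of sets $\{g>0\}$, where the polynomials $g$ have **rational** coefficients. We use the following standard facts [4].

- Sets defined from semialgebraic sets by first-order formulas, such as projections and closures, are semialgebraic.
- A non-empty semialgebraic set $Y$ has the same dimension as its Zariski closure, and $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$. The points near which $Y$ is a smooth manifold are dense in $Y$.
- The image of a manifold under a smooth semialgebraic map has dimension equal to the maximal rank of the differential.

We also use the finiteness theorem [5]: every open semialgebraic set is a finite union of sets $\{g_1>0,\dots,g_l>0\}$, where the polynomials again have rational coefficients.

## 3 Properties of the optimal solution set

With an interval matrix, both closedness and polyhedrality can fail.

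**Example 1** Consider the following variant of an example from [8]:

$$\text{minimize } -x_1\quad\text{subject to } [0,1]x_1-x_2=0,\quad x_2=[0,1],\quad x\ge0.$$

If the matrix coefficient is zero, the scenario is infeasible or unbounded. Otherwise it has exactly one feasible solution. Hence $\mathcal S=\{(0,0)\}\cup\{x:0<x_2\le\min(1,x_1)\}$, which is not closed.

**Example 2** Maximize $\nu$ over non-negative variables subject to

$$u=\alpha w,\quad u'=\alpha'w',\quad s=w+w',\quad u+u'+\nu=\gamma s,\quad w,w'\ge1,$$

where $\alpha,\alpha',\gamma\in[0,1]$ are independent. Since $\nu=(\gamma-\alpha)w+(\gamma-\alpha')w'$, the scenario is unbounded if $\gamma>\min(\alpha,\alpha')$. Otherwise it is feasible only when $\alpha=\alpha'=\gamma$. Thus $\mathcal S$ is a three-dimensional part of the quadratic cone $wu'=w'u$, and it is not a finite union of polyhedra.

*Problem formulation:* In Example 2, optimality forces equations between independent coefficients. We determine what form such equations can take (Sects. 3.1 and 3.2), and what this implies for rationality (Sect. 3.3) and polyhedrality (Sect. 3.4).

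### 3.1 Determined entries

We will repeatedly use the following fact.

**(R)** If a smooth family of matrices $L(\tau)$ has constant rank, then its kernel and left kernel vary smoothly, and $L'(0)$ maps $\ker L(0)$ into the range of $L(0)$.

The second part follows by differentiating $L(\tau)u(\tau)=0$.

Let $M$ be a matrix, $C=\ker M$ and $D=\ker M^T$. For a set $F$ of positions $(i,j)$, a vector $x$ indexed by columns and a vector $y$ indexed by rows, put

$$x^F=(x_j)_{(i,j)\in F},\qquad y^F=(y_i)_{(i,j)\in F}.$$

Let $C^F,D^F\subseteq\mathbb R^F$ be the corresponding images of $C$ and $D$, and let

$$\rho(F)=\dim C^F+\dim D^F.$$

A set $B$ of positions is *determined* in $M$ if $\rho(F)>|F|$ for every non-empty $F\subseteq B$. The *type* of $M$ consists of its rank and all the numbers $\dim C^F$ and $\dim D^F$. These notions make sense over any field.

For a real matrix and $(x,y)\in C\times D$, define

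$$T^F=y^F\circ C^F+x^F\circ D^F .$$

These spaces are coordinate projections of a single linear space. Hence the sets $F$ with $T^F=\mathbb R^F$ are the *independent* sets of a matroid. For a circuit $F$ of this matroid, $T^F$ is a hyperplane whose normal vector has no zero entry.

We call $(x,y)$ *generic* if the supports of $x$ and $y$ and all numbers $\dim T^F$ are constant near $(x,y)$ in $C\times D$. By lower semicontinuity, generic pairs are dense in $C\times D$.

**Lemma 1** *Let $(x,y)$ be generic and let $F$ be a circuit. If $|F|=1$, then $C^F=0$ or $D^F=0$. If $|F|\ge2$, then $x^F$ and $y^F$ have no zero entries, $\rho(F)=|F|$, and*

$$(y^F\circ C^F)\cap(x^F\circ D^F)=\mathbb R\,(x^F\circ y^F).\tag{2}$$

*A set of positions is independent if and only if it is determined.*

**Proof** By genericity, $x_j=0$ holds only if all vectors of $C$ vanish at $j$, and similarly for $y$. So a position $(i,j)$ is a loop exactly when $x_jy_i=0$, and this gives the first claim.

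Let $|F|\ge2$. Then $F$ contains no loop, so $x^F$ and $y^F$ have no zero entries. A vector in the intersection has the form $\lambda\circ x^F\circ y^F$, where $\lambda\circ x^F=u^F$ and $\lambda\circ y^F=v^F$ for some $u\in C$, $v\in D$. The pair $(u,-v)$ lies in the kernel of the map

$$C\times D\to\mathbb R^F,\qquad(\tilde u,\tilde v)\mapsto y^F\circ\tilde u^F+x^F\circ\tilde v^F.$$

The range of this map is $T^F$, and its rank is locally constant in $(x,y)$. Moving $(x,y)$ in any direction $(\xi,\eta)\in C\times D$ and applying (R), we obtain

$$\eta^F\circ u^F-\xi^F\circ v^F=\lambda\circ(x^F\circ\eta^F-y^F\circ\xi^F)\in T^F.$$

Thus $\lambda\circ T^F\subseteq T^F$. If $\delta$ is a normal vector of $T^F$, then $\lambda\circ\delta$ is also orthogonal to $T^F$, so it is a multiple of $\delta$. Hence $\lambda$ is constant, which proves (2). It follows that $|F|-1=\dim T^F=\rho(F)-1$.

Every circuit therefore satisfies $\rho(F)\le|F|$, so determined sets are independent. Conversely, for a non-empty independent set $F$, the non-zero vector $x^F\circ y^F$ lies in both summands of $T^F$. This gives $|F|\le\rho(F)-1$. $\square$

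**Lemma 2** *Let $B$ be determined in a matrix $M$ of rank $r$ over any field, and let $e=(i,j)\in B$. There are a set $I\not\ni i$ of $r$ rows and a set $J\not\ni j$ of $r$ columns such that $M_{IJ}$ is non-singular and $e$ is the only position of $B$ in $(I\cup\{i\})\times(J\cup\{j\})$. Consequently,*

$$M_{ij}=M_{iJ}M_{IJ}^{-1}M_{Ij},\tag{3}$$

*and the right-hand side involves no entry in $B$.*

**Proof** The matroid partition theorem [6] concerns two matroids on the same set, with rank functions $r_1,r_2$. It states that the set splits into an independent set of the first and an independent set of the second, provided that $r_1(F)+r_2(F)\ge|F|$ for all subsets $F$.

Since $\rho(\{e\})=2$, the functions $r_1(F)=\dim C^{F\cup\{e\}}-1$ and $r_2(F)=\dim D^{F\cup\{e\}}-1$ are matroid rank functions on $B\setminus\{e\}$. They satisfy the condition because $B$ is determined. So $B\setminus\{e\}=B_1\cup B_2$, where $C^{B_1\cup\{e\}}$ and $D^{B_2\cup\{e\}}$ are full coordinate spaces.

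The positions of $B_1\cup\{e\}$ therefore lie in distinct columns, and each of these columns is a linear combination of the columns that do not meet $B_1\cup\{e\}$. Choose a column basis $J$ among the latter. Likewise, the positions of $B_2\cup\{e\}$ lie in distinct rows, and there is a row basis $I$ avoiding these rows. The intersection of a row basis and a column basis is non-singular, and no position of $B_1\cup B_2$ lies in the bordered submatrix. That submatrix is singular, which gives (3). $\square$

### 3.2 Decomposition by Cramer matrices

A *Cramer matrix* is a matrix $M(t)$ over the field $\mathbb Q(t_1,\dots,t_k)$, $k\ge0$, together with a determined set $B$, such that:

- every entry outside $B$ is a rational number or an indeterminate;
- each indeterminate occurs exactly once outside $B$.

By Lemma 2, every entry in $B$ is a quotient of two determinants formed from the entries outside $B$.

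A point $t\in\mathbb R^k$ is *admissible* if $M(t)$ is defined there and has the same type as over $\mathbb Q(t_1,\dots,t_k)$. The admissible points form an open dense semialgebraic set. The *kernel bundle* is the manifold

$$\mathcal N=\{(t,x):t\text{ admissible},\ M(t)x=0\}.$$

A *Cramer set* is a set of the form

$$V=\{[\Pi x]:(t,x)\in\mathcal N,\ (\Pi x)_0\ne0\},$$

where $\Pi$ is a rational matrix.

A non-singular submatrix of maximal order gives a rational parametrization of a dense open part of $\mathcal N$. Hence rational points are dense in $\mathcal N$, and a non-empty Cramer set $V$ has irreducible Zariski closure. For the same reason, every non-empty open subset of $\mathcal N$ on which $(\Pi x)_0\neq0$ has an image of dimension $\dim V$.

**Example 3** The matrix underlying Example 2 is

$$\Gamma=\begin{pmatrix}\alpha&-1&0&0&0\\0&0&\alpha'&-1&0\\1&0&1&0&-1\\0&1&0&1&-\gamma\end{pmatrix}.$$

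It has a left null vector with non-zero last entry if and only if $\alpha=\alpha'=\gamma$. In that case its right and left null vectors are

$$(w,\alpha w,w',\alpha w',w+w')\qquad\text{and}\qquad(v,v,-\alpha v,v).\tag{4}$$

Setting $\alpha=\alpha'=\gamma=t$ gives a Cramer matrix, with $B$ formed by the positions of $\alpha'$ and $\gamma$. Indeed, $\rho(B)=3$, and $\rho=2$ for both singletons.

Now fix a set $E$ of *free* positions in a matrix, and prescribe rational entries at all other positions. Let $Z$ be the set of all $(M,x,y)$ such that $M$ has the prescribed entries and

$$Mx=0,\qquad M^Ty=0.$$

A point of $Z$ is *regular* if the type of $M$, the supports of $x$ and $y$, and all numbers $\dim T^F$ are constant near it in $Z$. The rank is lower semicontinuous. Where it is locally constant, the other quantities are lower semicontinuous as well. So the regular points form an open dense semialgebraic subset of $Z$. At a regular point, the pair $(x,y)$ is generic.

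**Lemma 3** *Let $(M,x,y)\in Z$ be regular and let $F\subseteq E$ be a circuit. There is a smooth curve in $Z$ through this point along which only the matrix entries in $F$ change, each with non-zero derivative.*

**Proof** Suppose that $|F|=1$ and, by symmetry, that $C^F=0$. A change of the entry keeps $C$ in the kernel, so a small change preserves the rank. The claim follows from (R).

Let $|F|\ge2$. For $\delta\in\mathbb R^F$, let $M_\delta$ be obtained from $M$ by adding $\delta$ to the entries in $F$. Put

$$C_0=\{u\in C:u^F=0\},\qquad D_0=\{v\in D:v^F=0\}.$$

The map $\Phi(\delta,\xi,\eta)=(M_\delta\xi,M_\delta^T\eta)$ takes values in $W=D_0^\perp\times C_0^\perp$. Let $d\Phi$ be its differential at $(0,x,y)$. A pair $(v,u)$ is orthogonal to the range of $d\Phi$ if and only if

$$v\in D,\qquad u\in C,\qquad x^F\circ v^F+y^F\circ u^F=0.$$

By (2), these pairs form the space $(D_0\times C_0)+\mathbb R(y,-x)$. The range of $d\Phi$ is therefore $\{(\varphi,\psi)\in W:y^T\varphi=x^T\psi\}$. It is a hyperplane in $W$, because $y\notin D_0$.

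Choose $(\varphi_0,\psi_0)\in W$ outside this hyperplane. By the implicit function theorem, the solutions $(\delta,\xi,\eta,\sigma)$ of

$$\Phi(\delta,\xi,\eta)=\sigma(\varphi_0,\psi_0)$$

form a manifold near $(0,x,y,0)$, with tangent space $\ker d\Phi\times\{0\}$. The identity $\eta^TM_\delta\xi=\xi^TM_\delta^T\eta$ gives $\sigma(\eta^T\varphi_0-\xi^T\psi_0)=0$ on this manifold. The second factor is non-zero near our point, so $\sigma=0$ there. Thus $\Phi^{-1}(0)$ is locally a manifold with tangent space $\ker d\Phi$.

Let $\delta$ be a normal vector of $T^F$. Since $\delta\perp x^F\circ D^F$, the vector $(M_\delta-M)x$ lies in the range of $M$. Similarly, $(M_\delta-M)^Ty$ lies in the range of $M^T$. So $\delta$ extends to a vector of $\ker d\Phi$, and a curve with this tangent has the required property. $\square$

**Lemma 4** *The set of regular points is a finite union of relatively open semialgebraic subsets of $Z$ with the following property. For each of them there is a Cramer matrix $M(t)$, with $B\subseteq E$ and indeterminates at the positions $E\setminus B$, such that the subset is an open part of*

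$$\{(M(t),x,y):t\text{ admissible},\ M(t)x=0,\ M(t)^Ty=0\}.\tag{5}$$

*A prescribed position $(i,j)\in E$ can be included in $B$ on all the subsets where $x_jy_i\ne0$.*

**Proof** Split the regular points according to the type, the supports and the matroid. On each part, choose a maximal independent set $B\subseteq E$, containing the prescribed position unless it is a loop. By Lemmas 1 and 2, the part is covered by finitely many relatively open semialgebraic sets, on each of which fixed choices of $I$ and $J$ work for all $e\in B$.

Let $Z'$ be one of these sets, assumed non-empty, and let $r$ be the rank on $Z'$. Denote the entries in $E\setminus B$ by $t$. Formula (3) defines a matrix $M(t)$ of rational functions such that $M=M(t)$ on $Z'$.

Let $\Omega$ be the set of values of $t$ on $Z'$. For $e\in E\setminus B$, apply Lemma 3 to the circuit contained in $B\cup\{e\}$. This shows that through each of its points, $\Omega$ contains an open segment in every coordinate direction. If a polynomial vanishes on $\Omega$, then so do its partial derivatives. By induction on the degree, the polynomial is zero.

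It follows that all minors of $M(t)$ of order $r+1$ vanish identically. Near any point of $\Omega$, the matrix $M(t)$ therefore has rank exactly $r$, and its kernels vary continuously. Since $Z'$ is open in $Z$, the set $\Omega$ is open. The type is constant on $\Omega$, so it is the type over the field of rational functions. Hence $M(t)$ is a Cramer matrix and the points of $\Omega$ are admissible. Finally, the set (5) contains $Z'$ and is contained in $Z$, so $Z'$ is open in it. $\square$

### 3.3 Rationality

We can now give a counterpart, for interval matrices, of the decomposition by complementarity in [7].

**Theorem 1** *Consider an ILP (1) with rational bounds.*

*(a) There are finitely many open semialgebraic sets $\Omega_k\subseteq\mathbb R^{d_k}$ and rational maps $\varphi_k:\Omega_k\to\mathcal K$ with rational coefficients such that $\bigcup_k\varphi_k(\Omega_k)$ is dense in $\mathcal K$. Under each $\varphi_k$, every coefficient of the scenario is an endpoint of its interval, or one of the parameters, or is computed by formula (3) from coefficients of these two kinds.*

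*(b) Every projective image of $\mathcal S$ has a dense subset $X_1\cup\dots\cup X_l$, where each $X_k$ is the image of an open semialgebraic subset of a kernel bundle under a map $(t,x)\mapsto[\Pi_kx]$ with $\Pi_k$ rational.*

**Proof** By the Goldman–Tucker theorem [9], a scenario with an optimum has an optimal pair satisfying $x_j+(c-A^Ty)_j>0$ for all $j\in N$. By convexity, such pairs are dense among the optimal pairs of the scenario. It suffices to consider these points of $\mathcal K$.

Divide them into finitely many classes according to the set $P=\{j:j\notin N\text{ or }x_j>0\}$, and according to whether each coefficient is at its lower bound, at its upper bound or in the interior. For one class, put

$$M=\begin{pmatrix}f&c_P^T\\ b&A_P\end{pmatrix}.$$

Let $E$ consist of the corner $f$ and the positions of the interior coefficients. Then the class is described by the conditions

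$$(M,(-1,x_P),(-1,y))\in Z\ \text{ for some } f,\qquad x_j=0\quad(j\notin P),$$

together with strict inequalities. These are $x_j>0$ for $j\in P\cap N$, $(A^Ty)_j<c_j$ for $j\notin P$, and the strict bounds on the interior coefficients.

Both $Z$ and its set of regular points are invariant under multiplying either null vector by a non-zero number. So the regular points give a dense subset of the class. Cover them as in Lemma 4, with the corner included in $B$.

On each of the resulting sets we have $M=M(t)$. Take the sets $I,J$ used for the corner in the proof of Lemma 4. They avoid the zeroth row and column, and they express $x_J$ and $y_I$ rationally in terms of $t$ and the other coordinates of $x_P$ and $y$. As parameters we take $t$, these other coordinates, and the interior coefficients in the columns outside $P$. The last group occurs only in the strict inequalities. The parameters range over an open semialgebraic set, which proves (a).

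The pairs $(t,\kappa(-1,x_P))$ with $\kappa\neq0$ arising from one such piece form an open semialgebraic subset of the kernel bundle. Since $(1,x)$ is a linear function of $(-1,x_P)$, part (b) follows. $\square$

**Corollary 1** *For an ILP with rational bounds, rational points are dense in $\mathcal K$ and in every projective image of $\mathcal S$. In particular, if some scenario has an optimal solution, then some rational scenario has one.*

**Proof** Rational points are dense in each $\Omega_k$, and $\varphi_k$ maps them to rational points. $\square$

Independence of the coefficients is essential. If the same coefficient $a\in[1,2]$ may occur twice, then the constraints $x=a$, $ax=2$ are feasible only for $a=\sqrt2$.

### 3.4 Polyhedrality

Although the optimal set can be curved, it contains many segments. The reason is that the null vectors of a Cramer matrix can follow a change of any one indeterminate along a straight line.

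**Lemma 5** *Let $(t,x)\in\mathcal N$, and let $M_\tau$ be obtained from $M(t)$ by increasing one indeterminate by $\tau$. There is a vector $x'$ such that $M_\tau(x+\tau x')=0$ for all small $\tau$. If $t$ and $x$ are rational, then $x'$ can be chosen rational.*

**Proof** Let $e\notin B$ be the position of the indeterminate. The derivative of $M_\tau$ is supported in $B\cup\{e\}$ and equals $1$ at $e$. By (R), it is orthogonal to $T^{B\cup\{e\}}$, formed at a generic pair for $M_\tau$. As $B$ is independent, the support of the derivative is the unique circuit $F\subseteq B\cup\{e\}$. By Lemma 1, this circuit depends only on the type, so it is the same for all small $\tau$.

Thus only the entries in $F$ change. By (3), each of them is a quotient of two affine functions of $\tau$. Their increments therefore have the form

$$\delta_g(\tau)=\frac{\alpha_g\tau}{1+\beta_g\tau},\qquad\alpha_g\ne0\quad(g\in F).$$

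Let $C$ and $D$ be the kernels of $M_0$ and $M_0^T$. If $C^F=0$, take $x'=0$. Otherwise Lemma 1 gives $\rho(F)=|F|$, also when $|F|=1$. So the space $H=(D^F)^\perp$ has dimension $\dim C^F$.

For $w\in\mathbb R^F$, let $Rw$ be the vector of row sums of the matrix having the entries $w$ in $F$ and zeros elsewhere. Then

$$M_\tau u=M_0u+R(\delta(\tau)\circ u^F),\tag{6}$$

and $Rw$ lies in the range of $M_0$ if and only if $w\in H$. In particular, (R) shows that $w:=\alpha\circ x^F$ belongs to $H$.

Fix a small $\tau_0\ne0$. By (6), the map $u\mapsto\delta(\tau_0)\circ u^F$ sends $\ker M_{\tau_0}$ into $H$, and its kernel is $\{u\in C:u^F=0\}$. Since $\dim\ker M_{\tau_0}=\dim C$, its rank is $\dim C^F$, so it is onto. Choose $u\in\ker M_{\tau_0}$ with $\delta(\tau_0)\circ u^F=\tau_0w$, and put $x'=(u-x)/\tau_0$. The equations

$$M_0(x+\tau x')=-\tau Rw,\qquad(x+\tau x')^F=(\mathbf 1+\tau\beta)\circ x^F$$

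hold for $\tau=0$ and for $\tau=\tau_0$. They are affine in $\tau$, so they hold for all $\tau$. Substituting them into (6) gives $M_\tau(x+\tau x')=0$.

For rational $t$ and $x$, this identity in $\tau$ is a linear system for $x'$ with rational coefficients, so it has a rational solution. $\square$

**Theorem 2** *Let $X$ be a projective image of the optimal set of an ILP with rational bounds. There is a dense set of points $z\in X$ such that $X$ is a smooth manifold near $z$ and its tangent space at $z$ is spanned by directions of open segments that pass through $z$ and lie in $X$.*

**Proof** Let $O$ be a non-empty relatively open semialgebraic subset of $X$ that is a manifold, say of dimension $s$. It suffices to find one such point in $O$. The sets $X_k$ of Theorem 1(b) cover a dense subset of $O$, so some $X_k\cap O$ has dimension $s$. Hence the map defining $X_k$ has a differential of rank $s$ at a point $(t,x)$ that is sent into $O$.

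The tangent space of the kernel bundle at $(t,x)$ is spanned by the tangents of two kinds of curves. These are the lines in the fibre $\ker M(t)$ and the curves given by Lemma 5, one for each indeterminate. Along each of them, $x$ moves on a line. So $[\Pi_kx]$ either stays constant or traces a segment in $X$. $\square$

In low dimension we can identify the pieces. A *rational flat* is an affine subspace spanned by rational points. A *split quadric* is a set

$$\{[\Pi\zeta]:\zeta\in\mathbb R^4,\ \zeta_1\zeta_4=\zeta_2\zeta_3,\ (\Pi\zeta)_0\ne0\},$$

where $\Pi$ is a rational matrix of rank four with non-zero zeroth row. Such a set is a hyperboloid of one sheet or a hyperbolic paraboloid.

**Lemma 6** *A non-empty Cramer set $V$ of dimension at most two is contained in a rational flat of the same dimension, or it has dimension two and is contained in a split quadric.*

**Proof** Choose a rational point $(t,x)\in\mathcal N$ with $(\Pi x)_0\neq0$ at which both the rank of the differential of $[\Pi x]$ and the number $s=\dim\Pi\ker M(t)$ are maximal. Recall that the Zariski closure of $V$ is irreducible.

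If $\dim V=0$, then $V$ is the rational point $[\Pi x]$. If $\dim V=1$, then, as in the preceding proof, $V$ contains a segment of a rational line, and so it lies in that line.

Let $\dim V=2$, so that $s\le3$. If $s=3$, then $V$ contains a rational plane and coincides with it. For $s\le2$, we find a map

$$(\sigma,\tau)\mapsto[p_0+\sigma p_1+\tau p_2+\sigma\tau p_3]\tag{7}$$

with rational vectors $p_i$ that has rank two at the origin and sends a neighbourhood of the origin into $V$.

Suppose that $s=2$. Choose a rational $u\in\ker M(t)$ such that $\Pi x$ and $\Pi u$ are linearly independent. The directions in the fibre contribute only rank one to the differential. So for some indeterminate, the vector $x'$ of Lemma 5 satisfies $\Pi x'\notin\Pi\ker M(t)$. Let $u'$ be given by the same lemma for $u$. Then $[\Pi(x+\sigma u+\tau x'+\sigma\tau u')]$ is the required map.

Suppose that $s=1$. Then $[\Pi x]$ is a rational function of $t$ alone. Choose two indeterminates in which it has rank two, denote their increments by $\sigma,\tau$, and fix the others. Write the resulting map as $[p(\sigma,\tau)]$, where the components of $p$ are rational polynomials without a common factor. They have finitely many common complex zeros, so they remain coprime in $\sigma$ for all but finitely many values of $\tau$.

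By Lemma 5, for each small $\tau$ the same map of $\sigma$ is also represented by a vector of affine functions. Hence $p$ has degree at most one in $\sigma$. By symmetry, it has degree at most one in $\tau$, which gives (7).

By irreducibility, $V$ lies in the Zariski closure of the image of (7). This is a split quadric if the four vectors $p_i$ are linearly independent, and a rational plane otherwise. $\square$

## 4 Characterizing the optimal solution set

We now show that, up to closure, Theorem 1(b) is the only restriction on projective images. Let $\mathcal P$ denote the class of projective images of optimal sets of ILPs in standard form.

### 4.1 Open conditions

**Lemma 7** *The class $\mathcal P$ is closed under finite unions.*

**Proof** Take two non-empty members. Let $z^1,z^2\in\mathbb R^{d+1}$ be the affine expressions $\Pi(1,x)$ of the two programs. Write the programs in disjoint variables and add their objectives. Introduce variables $s_1,s_2,h\ge0$ and a vector $z$, written as a difference of non-negative vectors. Subtract $h$ from the objective and impose

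$$s_1+s_2\ge1,\qquad[0,1]s_k=0,\qquad h\le s_k,\qquad|z-z^k|\le s_k\mathbf 1\qquad(k=1,2).$$

If both new interval coefficients are positive, the scenario is infeasible. If both are zero, it is infeasible or unbounded.

If only the first is positive, then $s_1=h=0$ and $z=z^1$. The remaining new constraints can always be met by taking $s_2$ large. Optimality then means optimality in both original programs. The last case is symmetric. Hence $[z]$ ranges over the union of the two sets. $\square$

The next lemma imposes strict inequalities on a right and a left null vector of the same matrix.

**Lemma 8** *Let $\mathbf M$ be an interval matrix and let $G,H$ be rational matrices. The optimal set of*

$$\text{maximize }\mathbf 1^T\nu\quad\text{subject to }\mathbf Mx+H^T\nu=0,\quad Gx\ge\mathbf 1,\quad\nu\ge0\tag{8}$$

*consists of the pairs $(x,0)$ such that $Gx\ge\mathbf 1$ and, for some $M\in\mathbf M$ and some $y$,*

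$$Mx=0,\qquad M^Ty=0,\qquad Hy>0.$$

**Proof** The dual constraints of a scenario are $M^Ty=G^T\lambda$, $Hy\ge\mathbf 1$, $\lambda\ge0$. Any primal and dual feasible solutions satisfy

$$0=y^T(Mx+H^T\nu)=\lambda^TGx+\nu^THy\ge\mathbf 1^T\lambda+\mathbf 1^T\nu.$$

So $\lambda=0$ and $\nu=0$, and every optimal solution has the stated form.

Conversely, given $M$ and $y$ as in the statement, a positive multiple of $y$ is dual feasible with $\lambda=0$. Every primal feasible solution then has $\nu=0$ and is optimal. $\square$

If the inequalities $Gx>0$ include $x>0$, then $x\ge0$ is redundant in (8), and slack variables bring the program to standard form. We next pass from linear inequalities to arbitrary open conditions.

**Theorem 3** *Let $\mathbf M$ be a $p\times q$ interval matrix with rational bounds, and let $U\subseteq(0,1)^q\times(-1,1)^p$ be open and semialgebraic. Then the set*

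$$Y=\{x:\ Mx=0,\ M^Ty=0,\ (x,y)\in U\ \text{ for some }M\in\mathbf M\text{ and some }y\}$$

*belongs to $\mathcal P$.*

**Proof** Put $\xi=(x,(y+\mathbf 1)/2)$. By the finiteness theorem and Lemma 7, we may assume that $U$ is given by $\xi\in(0,1)^{q+p}$ and finitely many inequalities $g_l(\xi)>0$.

Choose a list of monomials $\mu_0,\dots,\mu_K$ such that each $g_l$ is a rational linear form $\ell_l(\mu)$. Arrange that $\mu_0=1$, that $\mu_k=\xi_k$ for $1\le k\le q+p$, and that each later monomial is a product $\mu_k=\mu_i\mu_j$ with $1\le i,j<k$.

*The matrix.* Form a block diagonal interval matrix from $\mathbf M$ and several copies of the matrix $\Gamma$ of Example 3, each with $\alpha,\alpha',\gamma\in[0,1]$. Use one copy for each coordinate $y_i$, one for each product, and one extra copy, marked by the superscript $0$. Append zero columns for new variables $z_0,\dots,z_K$ and $\varepsilon$.

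In each copy, denote the right null vector by $(w,u,w',u',s)$ and the last two entries of the left null vector by $(-\bar v,v)$. We impose $v>0$. By (4), the copy then has a single value $\alpha\in[0,1]$ with

$$u=\alpha w,\qquad u'=\alpha w',\qquad\bar v=\alpha v.$$

*The inequalities.* Require all entries of the right null vector of the whole matrix to be positive. Require also $x_j<z_0$ for all $j$, $z_k<z_0$ for $k\ge1$, and $|y_i|<v^0$ for all $i$. Finally, impose:

1. $w^0>z_0$ and $u^0<\varepsilon$;
2. $|z_j-x_j|<\varepsilon$ for $1\le j\le q$;
3. in the copy for $y_i$,
$$|w-z_0|<\varepsilon,\quad|u-z_{q+i}|<\varepsilon,\quad|v-v^0|<\bar v^0,\quad\left|\bar v-\tfrac12(y_i+v^0)\right|<\bar v^0;$$
4. in the copy for $\mu_k=\mu_i\mu_j$,
$$|w-z_0|<\varepsilon,\quad|u-z_i|<\varepsilon,\quad|w'-z_j|<\varepsilon,\quad|u'-z_k|<\varepsilon;$$
5. $\ell_l(z)>L\varepsilon$ for all $l$, where the constant $L$ is specified below.

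All these conditions are homogeneous strict linear inequalities, and each involves only one of the two null vectors. So Lemma 8 applies, and it yields a program in standard form. It remains to show that the solutions normalized by $z_0=v^0=1$ give exactly the vectors $x\in Y$.

*Every solution gives a point of $Y$.* We have $\xi\in(0,1)^{q+p}$, and condition 1 gives $\bar v^0=\alpha^0<\varepsilon$. In the copy for $y_i$, condition 3 gives $|\alpha-z_{q+i}|<2\varepsilon$ and $|\alpha-\xi_{q+i}|<2\varepsilon$. Together with condition 2, this shows that $|z_k-\mu_k|<4\varepsilon$ for $k\le q+p$.

In a product copy, condition 4 gives $|\alpha-z_i|<2\varepsilon$ and $|z_k-\alpha z_j|<2\varepsilon$. Hence $|z_k-z_iz_j|<4\varepsilon$. By induction, $|z_k-\mu_k|\le L_k\varepsilon$, where $L_k=4$ for $k\le q+p$ and $L_k=L_i+L_j+4$ for products.

Let $L$ be the maximum of $\sum_k|\ell_{lk}|L_k$ over $l$, where $\ell_{lk}$ are the coefficients of $\ell_l$. Then condition 5 implies $g_l(\xi)>0$ for all $l$, so $x\in Y$.

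*Every point of $Y$ arises.* Take $M$ and $y$ witnessing $x\in Y$, put $z=\mu$, and choose $\varepsilon\in(0,1)$ small enough for condition 5. Put $v=1$ in all copies, and choose the other values as follows:

- in the extra copy, $\alpha=\varepsilon/4$ and $w=w'=2$;
- in the copy for $y_i$, $\alpha=\xi_{q+i}$ and $w=w'=1$;
- in a product copy, $\alpha=\mu_i$, $w=1$ and $w'=\mu_j$.

All conditions hold. Thus the map $x/z_0$ sends the optimal set onto $Y$. $\square$

**Corollary 2** *Every open semialgebraic set $U\subseteq\mathbb R^d$ belongs to $\mathcal P$.*

**Proof** Apply Theorem 3 to a zero matrix and the condition that $(x_0,x^+,x^-)\in(0,1)^{2d+1}$ and $(x^+-x^-)/x_0\in U$. Then apply the map $(x^+-x^-)/x_0$. $\square$

### 4.2 The general case

**Theorem 4** *For a set $X\subseteq\mathbb R^d$, the following are equivalent.*

1. *$X$ is the closure of a projective image of the optimal set of an ILP (1) with rational bounds.*
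2. *The same holds with an ILP in standard form.*
3. *$X=\operatorname{cl}\bigcup_{k=1}^l(V_k\cap U_k)$ for some Cramer sets $V_k$ and open semialgebraic sets $U_k\subseteq\mathbb R^d$.*

**Proof** The implication $2\Rightarrow1$ is trivial.

$1\Rightarrow3$. Take the non-empty sets $X_k$ of Theorem 1(b). Let $V_k\supseteq X_k$ be the Cramer set given by the whole kernel bundle, and put

$$U_k=\mathbb R^d\setminus\operatorname{cl}(V_k\setminus X_k).$$

Then $V_k\cap U_k\subseteq X_k$. The rest of $X_k$ lies in $\operatorname{cl}(V_k\setminus X_k)\setminus(V_k\setminus X_k)$, which is empty or has dimension less than $\dim V_k$. Every non-empty relatively open subset of $X_k$ has dimension $\dim V_k$. Hence $V_k\cap U_k$ is dense in $X_k$.

$3\Rightarrow2$. By Lemma 7, it suffices to treat one non-empty set $V\cap U$. Let $V$ be given by $M(t)$, $B$ and $\Pi$.

*Normalization.* Remove from $B$ all positions with constant entries. Next, delete every column at which all vectors of the kernel over $\mathbb Q(t)$ vanish. Such a column does not meet $B$. Its deletion preserves the spaces $C^F$ for $F\subseteq B$ and can only enlarge the spaces $D^F$, so $B$ stays determined. By Lemma 2, the entries in $B$ depend only on the remaining indeterminates.

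After deleting the corresponding columns of $\Pi$, we have a Cramer set with the same closure as before. Since $U$ is open, $\operatorname{cl}(V\cap U)$ is also unchanged. Let $E$ consist of $B$ and the positions of the indeterminates. On a dense open part of the kernel bundle, all coordinates of $x$ and all entries in $E$ are now non-zero.

*An open condition that forces the entries in $B$.* Write $C(t)$ and $D(t)$ for the kernels of $M(t)$ and $M(t)^T$. Let $O$ be the set of all $(t,x,y)$ such that $t$ is admissible and

$$y^B\circ C(t)^B+x^B\circ D(t)^B=\mathbb R^B,\qquad(\Pi x)_0>0,\qquad[\Pi x]\in U.\tag{9}$$

Here $x$ and $y$ are arbitrary vectors, not necessarily null vectors. The set $O$ is open and semialgebraic.

Suppose that $(t,x,y)\in O$, that a matrix $M'$ agrees with $M(t)$ outside $B$, and that $M'x=0$ and $M'^Ty=0$. For all $u\in C(t)$ and $v\in D(t)$ we have

$$y^T(M'-M(t))u=0,\qquad v^T(M'-M(t))x=0.$$

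So the difference $M'-M(t)$, viewed as a vector in $\mathbb R^B$, is orthogonal to the space in (9). It follows that $M'=M(t)$, and therefore $[\Pi x]\in V\cap U$.

On the other hand, by Lemma 1, the first condition in (9) holds for every generic pair of null vectors of $M(t)$. Let $Y$ be the set of points $[\Pi x]$ obtained from all triples $(M',x,y)$ as above in which $x$ and the entries of $M'$ in $E$ have no zeros. Then $Y$ is a dense subset of $V\cap U$. We show that $Y\in\mathcal P$.

*Reading the matrix from its null vector.* For each $e=(i,j)\in E$, introduce a variable $u_e$ that replaces the term $M'_{ij}x_j$ in row $i$. Add one of the two rows

$$u_e-\alpha_ex_j=0\qquad\text{or}\qquad\alpha_eu_e-x_j=0,\qquad\alpha_e\in[-1,1].$$

Each choice of these rows gives an interval matrix. Consider a null vector $(x,u)$ of one of its members, with no zero entries, and put $M'_{ij}=u_e/x_j$. Then $M'x=0$.

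For a left null vector, the equation of the column $u_e$ determines the multiplier of the new row as $-y_i$ in the first case and $-y_i/\alpha_e$ in the second. In both cases the new row contributes $M'_{ij}y_i$ to column $j$. Thus the left null vectors of the extended matrix correspond exactly to those of $M'$. Conversely, every non-zero value of $M'_{ij}$ is represented by one of the two rows.

Since $t$ is now a rational function of $(x,u)$, the requirement $(t,x,y)\in O$ is an open semialgebraic condition on the two null vectors of the extended matrix. It is invariant under positive scaling of either vector. Fix an open orthant for $(x,u)$ and change the signs of columns to make it positive. By scaling, we may restrict both vectors to the boxes in Theorem 3.

That theorem, followed by the map $[\Pi x]$, gives a member of $\mathcal P$. The union of these members over the finitely many choices of rows and orthants is $Y$. By Lemma 7, $Y\in\mathcal P$. $\square$

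### 4.3 Low dimensions

**Theorem 5** *Let $X\subseteq\mathbb R^d$ be semialgebraic, and assume that $d\le3$ or $\dim X\le2$. Then $X$ is the closure of a projective image of the optimal set of an ILP with rational bounds if and only if*

$$X=\operatorname{cl}\bigcup_{k=1}^l(V_k\cap U_k),$$

*where each $U_k$ is open and semialgebraic and each $V_k$ is a rational flat or a split quadric.*

**Proof** Suppose that $X$ is such a closure. Each non-empty set $X_k$ of Theorem 1(b) has dimension at most two or dimension $d$. By Lemma 6, it lies in a rational flat or a split quadric of the same dimension, the flat being $\mathbb R^d$ in the second case. The argument for $1\Rightarrow3$ in Theorem 4 applies with this set as $V_k$.

Conversely, a rational flat is a Cramer set of a zero matrix. A split quadric has a dense subset that is a Cramer set of the matrix in Example 3. Theorem 4 completes the proof. $\square$

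**Example 4** An open ball with rational centre and radius is a projective image of an optimal set, by Corollary 2. By Theorem 5, a sphere, a circular cylinder and a circular cone are not even closures of such images. The same theorem shows that the closure of any one-dimensional projective image is a finite union of points, segments and rays. So a curved arc can bound a planar region of optimal solutions, but it cannot be the whole image.

## 5 Conclusion

For programs with an interval matrix, the optimal set need be neither closed nor polyhedral. With independent coefficients and rational bounds, it nevertheless keeps two features of a finite union of rational polyhedra. Its rational points are dense, and at a dense set of points its tangent space is spanned by segments lying in the set. Both follow from a finite decomposition by Cramer matrices. Conversely, Cramer sets can be combined with arbitrary open semialgebraic conditions, which characterizes the projective images of optimal sets up to closure.

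Three questions remain. We have not determined which limit points can be included in an image. We have not characterized the smaller class obtained by coordinate projections, although all the necessary conditions above apply to it. Finally, an explicit list of the Cramer sets of dimension three and higher would extend Theorem 5.
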